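# Feedback Realization of Differential Similarity: A Sharp Bound for Linear Abstractions of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(T_e,\gamma,\delta)$-similarity, one system follows another by means of a driving input that may depend on the future. We study whether the differential version of this notion, which involves only linearizations along trajectories, guarantees a driving input in feedback form. We consider forward complete $\mathcal C^1$ systems with an equilibrium at the origin. When the driven system is linear of order $n$, we prove that differential similarity implies similarity under a finite-dimensional dynamic state feedback, with $\gamma$, $\delta$ and the disturbance constant multiplied by at most $1+30n$. This factor is independent of the nonlinear system being followed, of the horizon, and of any stability margin. We show that linear growth in $n$ is unavoidable, even for stable systems. Neither hypothesis can be dropped. Under ordinary similarity the loss is unbounded already for $n=2$. There is also a nonlinear driven system with three states that is similar and differentially similar to a linear system, but admits no causal driving input for any constants.

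## I. Introduction

Simulation relations compare two systems by asking whether one can reproduce the behavior of the other [3], [4], and approximate simulation tolerates a bounded output error [5]. Pirastehzad, van der Schaft and Besselink [2] measured this error in $\mathcal L_2$ and obtained $(\gamma,\delta)$-similarity for stable linear systems. Bajaj, Madabushi, Tucker and Gupta [1] extended it to nonlinear systems and used it for hierarchical control and for improving abstract models. They also introduced differential similarity, which imposes the same inequality on the linearizations along trajectories.

In these definitions the driving input is selected after the entire exogenous signal is known. In applications it has to be generated online. For stable linear systems a state feedback suffices [2]. For nonlinear systems, [1] assumes that a feedback exists, notes that this may fail, and relates similarity to differential similarity under that assumption. It is therefore natural to ask whether differential similarity itself produces the feedback, and at what cost.

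The difficulty is that the linearization depends on the future of the trajectory. Each linearized problem can be solved causally once its coefficients are known, by the time-varying forms [7], [8] of Nehari's theorem [6]. These solutions use different futures, and integrating them gives an anticipative input.

Earlier approaches leave this question open. Linearization at an equilibrium [9] and nonlinear commutant lifting by power series [10], [11] give local results. Control contraction metrics [12], on which the linear matrix inequality (LMI) of [1] is based, require a differential feedback that is already independent of the future trajectory. Competitive control [14], [15] compares causal and clairvoyant controllers for a linear plant, but its ratio depends on the plant data and is unbounded even among scalar plants [15, Theorem 3].

In this work, we obtain the following results for forward complete $\mathcal C^1$ systems with an equilibrium at the origin.

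1. If the driven system is linear of order $n$, differential similarity implies similarity by dynamic state feedback, with a loss of at most $1+30n$ in the constants (Theorem 3.5). The system being followed may be nonlinear, unstable and of any dimension.
2. A loss proportional to $n$ can occur for every causal driving input (Theorem 4.3).
3. If the driven system is nonlinear, no finite loss can be guaranteed (Theorem 4.4). If differential similarity is replaced by ordinary similarity, the loss is not bounded in terms of $n$ (Proposition 4.5).

The first two results form a nonlinear counterpart of Nehari's theorem, in which the worst-case ratio of $\mathcal L_2$ gains is of order $\sqrt n$. To our knowledge, no bound depending on the order alone was previously known.

Section II gives the definitions. Section III constructs the feedback, Section IV contains the three lower bounds, and Section V concludes.

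*Notation:* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|$ for the norm of $\mathcal L_2=\mathcal L_2(\mathbb R)$, and $\|\cdot\|_{[0,T]}$ for the norm on $[0,T]$. Inputs and outputs are extended by zero to negative times. The proper real-rational matrices without imaginary poles form $\mathcal{RL}_\infty$, and the stable ones form $\mathcal{RH}_\infty$. They act on $\mathcal L_2$ as Fourier multipliers.

## II. Causal Similarity for Nonlinear Systems

### A. System Model

Consider

$$
\Sigma_1:\ \begin{cases}\dot x_1=f_1(x_1,u_1,d_1),\\ y_1=g_1(x_1),\end{cases}
\qquad
\Sigma_2:\ \begin{cases}\dot x_2=f_2(x_2,u_2,d_2)+E_du_d,\\ y_2=g_2(x_2),\end{cases}
$$

with inputs $u_i$, disturbances $d_i$ and driving input $u_d$. Put $x=\operatorname{col}(x_1,x_2)$, $x_0=x(0)$ and $w=\operatorname{col}(u_1,u_2,d_1,d_2)$. The signal $w$ and its variations are measurable and locally bounded. The signal $u_d$ and its variations are locally square integrable.

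**Assumption 2.1.** The maps $f_i,g_i$ are $\mathcal C^1$ and vanish at the origin, and both systems are forward complete.

Thus the escape time $T_e$ of [1] is infinite, and we omit it. For positive constants $(\gamma,\delta,\mu,\eta)$, let

$$
z=\operatorname{col}(y_1-y_2,\sqrt\eta\,u_d),\qquad
|w|_Q^2=\gamma|u_1-u_2|^2+\delta|\operatorname{col}(u_1,u_2)|^2+\mu|\operatorname{col}(d_1,d_2)|^2 .
$$

The corresponding signal norms on $[0,T]$ and on $\mathbb R$ are $\|w\|_{Q,T}$ and $\|w\|_Q$.

### B. Definitions

**Definition 1 (Similarity [1]).** System $\Sigma_2$ is *similar* to $\Sigma_1$ with constants $(\gamma,\delta,\mu,\eta)$ if there is a continuous $b\ge0$ with $b(0)=0$ such that every $x_0$ and $w$ admit a $u_d$ with

$$
\|z\|_{[0,T]}^2\le\|w\|_{Q,T}^2+b(x_0)\qquad\text{for all }T>0. \tag{1}
$$

In [1], $b$ vanishes whenever the two initial states coincide. We ask this only at the origin, since the state dimensions may differ.

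**Definition 2 (Differential similarity [1]).** System $\Sigma_2$ is *differentially similar* to $\Sigma_1$ with constants $(\gamma,\delta,\mu,\eta)$ if there is a continuous $\Delta b\ge0$ with $\Delta b(x_0,0)=0$ and the following property. For the linearization along any trajectory of the pair, every $\Delta x_0$ and $\Delta w$ admit a $\Delta u_d$ with

$$
\|\Delta z\|_{[0,T]}^2\le\|\Delta w\|_{Q,T}^2+\Delta b(x_0,\Delta x_0)\qquad\text{for all }T>0. \tag{2}
$$

Here $\Delta u_d$ may depend on all of $\Delta w$ and on the entire trajectory.

**Definition 3 (Causal similarity).** System $\Sigma_2$ is *causally similar* to $\Sigma_1$ if Definition 1 holds with a choice of $u_d$ such that, for every $x_0$ and $t$, the restriction of $u_d$ to $[0,t]$ is determined by the restriction of $w$ to $[0,t]$.

Every well-posed feedback, static or dynamic, is causal in this sense. Our lower bounds apply to all causal choices, including those that measure $w$.

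## III. Feedback Realization for Linear Abstract Models

Throughout this section we assume the following.

**Assumption 3.1.** System $\Sigma_2$ has the form $\dot x_2=A_2x_2+\beta(u_2,d_2)+E_du_d$, $y_2=C_2x_2$.

Let $G(s)=C_2(sI-A_2)^{-1}E_d$, and let $n\le\dim x_2$ be its McMillan degree. Then

$$
y_1-y_2=y^\circ-Gu_d,
$$

where $y^\circ$ is the output error for $u_d=0$, and $Gu_d$ is the zero-state response. We take $n\ge1$. If $G=0$, the matrices below are void and the argument gives $u_d=0$ with no loss.

### A. Reduction to a Prediction Problem

We begin with the standard inner factorization used in model matching [16], [18]. Let $(A_0,E_0,C_0)$ be a minimal realization of $G$, and let $P$ be the stabilizing solution of

$$
A_0^\top P+PA_0-\eta^{-1}PE_0E_0^\top P+C_0^\top C_0=0 .
$$

Put $K=-\eta^{-1}E_0^\top P$, and choose $J$ such that $A_0+JC_0$ is Hurwitz. Close the preliminary loop

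$$
\dot{\hat x}=A_0\hat x+E_0u_d+J(C_0\hat x+y_1-y_2),\qquad \hat x(0)=0,\qquad u_d=K\hat x+\eta^{-1/2}v . \tag{3}
$$

Let $z^\circ=z^\circ[x_0,w]$ be the response for $v=0$. It is a causal linear function of $y^\circ$. The difference between $\hat x$ and the state of $G$ does not depend on $v$. Hence

$$
z=z^\circ+Uv,\qquad Uv=C\zeta+Dv,\qquad \dot\zeta=A\zeta+Bv,\quad\zeta(0)=0, \tag{4}
$$

where

$$
A=A_0+E_0K,\quad B=\eta^{-1/2}E_0,\quad C=\operatorname{col}(-C_0,\sqrt\eta K),\quad D=\operatorname{col}(0,I).
$$

Conversely, any $u_d$ arises from (3) with $v=\sqrt\eta(u_d-K\hat x)$. Since $\hat x$ is a stable filter of $z$, this reads $v=Sz$ for a fixed $S\in\mathcal{RH}_\infty$. Consequently, for all locally square integrable $y^\circ$ and $u_d$,

$$
z^\circ=z-USz,\qquad\text{where } z=\operatorname{col}(y^\circ-Gu_d,\sqrt\eta\,u_d). \tag{5}
$$

The Riccati equation gives $A^\top P+PA+C^\top C=0$ and $D^\top C+B^\top P=0$. Since also $D^\top D=I$, the operator $U$ is an isometry of $\mathcal L_2$.

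Choose coordinates in which the controllability Gramian of $(A,B)$ is $I$, and write $F=A^\top$. Then $F+F^\top=-BB^\top$, so

$$
|e^{Fh}|\le1\quad(h\ge0),\qquad \int_0^\infty|B^\top e^{Fh}\psi_0|^2dh=|\psi_0|^2\quad(\psi_0\in\mathbb R^n). \tag{6}
$$

It follows that $\ell(h):=|B^\top e^{Fh}|$ is nonincreasing and that

$$
\nu:=\int_0^\infty\ell(h)^2dh\le\int_0^\infty\operatorname{tr}\big(e^{Ah}BB^\top e^{A^\top h}\big)dh=n. \tag{7}
$$

For $y\in\mathcal L_2$, the adjoint of $U$ is given by

$$
U^*y=D^\top y+B^\top\xi_y,\qquad \xi_y(t)=\int_t^\infty e^{F(\tau-t)}C^\top y(\tau)\,d\tau .
$$

Let $\rho_a(y)$ be the infimum of $\|y+Uv\|$ over all $v\in\mathcal L_2$ that vanish before time $a$. This is a continuous seminorm. Since $U$ is an isometry,

$$
\|y+Uv\|^2=\|(I-UU^*)y\|^2+\|v+U^*y\|^2 .
$$

If $y$ and $v$ vanish before $a$, this identity and (6) give

$$
\rho_a(y)^2=\|(I-UU^*)y\|^2+|\xi_y(a)|^2,\qquad
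\|y+Uv\|^2=\rho_a(y)^2+\|v+U^*y\|_{[a,\infty)}^2 . \tag{8}
$$

Thus the best $v$ requires knowledge of $\xi[x_0,w]:=\xi_{z^\circ[x_0,w]}$, which depends on the future of $w$. The next lemma bounds this dependence. Integration along a segment of inputs is the usual passage from differential to incremental bounds [13].

**Lemma 3.2.** Suppose that Assumptions 2.1 and 3.1 hold and that $\Sigma_2$ is differentially similar to $\Sigma_1$. Let $w,w'$ be bounded with compact support. Then $z^\circ[x_0,w]\in\mathcal L_2$, the map $x_0\mapsto z^\circ[x_0,0]\in\mathcal L_2$ is locally Lipschitz, and

$$
\rho_0(z^\circ[x_0,w])^2\le\|w\|_Q^2+b(x_0),\qquad b(x_0):=\int_0^1\Delta b(\alpha x_0,x_0)\,d\alpha . \tag{9}
$$

If $w=w'$ on $[0,a)$ for some $a\ge0$, then

$$
\big|\xi[x_0,w](a)-\xi[x_0,w'](a)\big|\le\|w-w'\|_Q . \tag{10}
$$

*Proof.* Consider a segment $(x_0^\alpha,w^\alpha)$, $\alpha\in[0,1]$, with constant derivative $(\Delta x_0,\Delta w)$ and with bounded, compactly supported inputs. Put $z^\alpha=z^\circ[x_0^\alpha,w^\alpha]$. Apply Definition 2 along the trajectory generated by $(x_0^\alpha,w^\alpha)$ and $u_d=0$. We obtain a signal

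$$
\Delta z=\operatorname{col}(\partial_\alpha y^\circ-G\Delta u_d,\sqrt\eta\,\Delta u_d),\qquad
\|\Delta z\|^2\le m(\alpha)^2:=\|\Delta w\|_Q^2+\Delta b(x_0^\alpha,\Delta x_0).
$$

By (5), $\partial_\alpha z^\alpha=\Delta z-US\Delta z$. Therefore

$$
\|\partial_\alpha z^\alpha\|\le(1+\|S\|_\infty)\,m(\alpha),\qquad \rho_0(\partial_\alpha z^\alpha)\le m(\alpha). \tag{11}
$$

The map $\alpha\mapsto\partial_\alpha z^\alpha$ is continuous into $\mathcal L_2[0,T]$ for every $T$, and bounded in $\mathcal L_2$. It is thus integrable in $\mathcal L_2$, with integral $z^1-z^0$.

For the segment from $(0,0)$ to $(x_0,w)$ we have $z^0=0$. Then (11) and Jensen's inequality give square integrability and (9).

For $w^\alpha=0$, the signal $\partial_\alpha z^\alpha$ is linear in $\Delta x_0$, and (11) bounds it locally uniformly on $|\Delta x_0|=1$. This gives the Lipschitz property.

Finally, take the segment from $(x_0,w')$ to $(x_0,w)$. Inequality (2) with $T=a$ shows that $\Delta z$ vanishes before $a$, and hence so does $S\Delta z$. Thus $\rho_a(\partial_\alpha z^\alpha)\le\|w-w'\|_Q$. Integrate in $\alpha$ and apply (8) to $z^1-z^0$, which vanishes before $a$. This proves (10). ∎

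### B. A Universal Prediction Filter

For $\psi\in\mathcal L_2(\mathbb R;\mathbb R^n)$ and $h>0$, define

$$
\psi_h(t)=\psi(t)-e^{Fh}\psi(t+h),\qquad V_\psi(h)=h^{-1/2}\|\psi_h\| .
$$

We will apply this to the error made in predicting $\xi$ under the hypothesis that $w$ stops. Inequality (10) bounds the quadratic variation of that error relative to a linear flow, as in the $V^2$ spaces of Koch and Tataru [19]. It thereby bounds $V_\psi(h)$ at every time scale $h$. The following Hardy-type inequality combines these scales with a weight of total mass at most $\nu$.

**Lemma 3.3.** There is $h_0>0$ such that every $\psi\in\mathcal L_2$ of the form $\psi(t)=e^{-Ft}\psi_0$ for $t<0$ satisfies

$$
|\psi_0|^2\le29.95\int_{h_0}^\infty\ell(h)^2V_\psi(h)^2\,dh. \tag{12}
$$

*Proof.* Fix $\tau>0$ and put $M(a)=e^{Fa}\psi(a-\tau)$ for $a>0$. This function is integrable, and it equals $e^{F\tau}\psi_0$ for $a<\tau$. For $\theta>0$ and small $\epsilon>0$, a change of variables gives Frullani's identity

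$$
\int_\epsilon^\infty\big[M(a)-M((1+\theta)a)\big]\frac{da}a=\int_\epsilon^{(1+\theta)\epsilon}M(a)\frac{da}a=\ln(1+\theta)\,e^{F\tau}\psi_0 .
$$

Moreover, $M(a)-M(a+h)=e^{Fa}\psi_h(a-\tau)$, which is zero when $a+h<\tau$. Integrate over $\theta\in[1/100,1]$ and substitute $h=\theta a$. With $Z=\int_{1/100}^1\ln(1+\theta)\,d\theta>0.3862$, we obtain

$$
Z\,B^\top e^{F\tau}\psi_0=\iint_{\substack{a/100\le h\le a\\ a+h\ge\tau}}B^\top e^{Fa}\,\psi_h(a-\tau)\,\frac{da\,dh}{a^2}.
$$

On this region, $\ell(a)\le\ell(h)$, $a\ge\max\{h,\tau-h\}$ and $h\ge\tau/200$. For $\tau\ge200h_0$, the Cauchy–Schwarz inequality in $a$ therefore yields

$$
Z\,|B^\top e^{F\tau}\psi_0|\le\int_{h_0}^\infty\kappa(\tau,h)\,\ell(h)V_\psi(h)\,dh,\qquad
\kappa(\tau,h)=\frac{\sqrt{h/3}}{\max\{h,\tau-h\}^{3/2}} .
$$

The kernel $\kappa$ is homogeneous of degree $-1$. After the substitution $h=\tau h'$, Minkowski's inequality bounds its operator norm on $\mathcal L_2(0,\infty)$ by

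$$
\int_0^\infty\kappa(1,h')\frac{dh'}{\sqrt{h'}}=\frac1{\sqrt3}\int_0^\infty\frac{dh'}{\max\{h',1-h'\}^{3/2}}=\frac{4\sqrt2-2}{\sqrt3}<2.1113 .
$$

Square and integrate over $\tau\ge200h_0$. By (6), and since $(2.1113/0.3862)^2<29.9$,

$$
|e^{200h_0F}\psi_0|^2\le29.9\int_{h_0}^\infty\ell(h)^2V_\psi(h)^2\,dh .
$$

It remains to choose $h_0$ so small that $|e^{-200h_0F}|^2\le29.95/29.9$. ∎

We use two classical facts [16]–[18].

- **Spectral factorization.** If $\Omega_1\in\mathcal{RL}_\infty$ is Hermitian and positive definite on the extended imaginary axis, then $\Omega_1=\Lambda^*\Lambda$ on that axis for some $\Lambda$ with $\Lambda,\Lambda^{-1}\in\mathcal{RH}_\infty$.
- **Nehari's theorem.** For $R\in\mathcal{RL}_\infty$, the minimum of $\|R-\Xi\|_\infty$ over $\Xi\in\mathcal{RH}_\infty$ equals the norm of the Hankel operator $g\mapsto(Rg)|_{(-\infty,0)}$ on $\mathcal L_2[0,\infty)$.

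**Lemma 3.4.** Let $\Phi(s)=-(s+1)(sI+F)^{-1}$. There is $H\in\mathcal{RH}_\infty$, depending only on $(A,B)$, such that every $\psi\in\mathcal L_2$ satisfies

$$
\|B^\top\psi-H\Phi^{-1}\psi\|^2\le30\,\nu\,\sup_{h>0}V_\psi(h)^2 . \tag{13}
$$

*Proof.* Write $\psi=\Phi r$. By Plancherel's theorem, the integral in (12) equals $\frac1{2\pi}\int\hat r^*\Omega\,\hat r\,d\omega$, where

$$
\Omega(\omega)=\Phi(i\omega)^*\left[\int_{h_0}^\infty\frac{\ell(h)^2}{h}\big(I-e^{i\omega h}e^{Fh}\big)^*\big(I-e^{i\omega h}e^{Fh}\big)\,dh\right]\Phi(i\omega).
$$

This matrix is continuous and positive definite, and $\Omega(-\omega)=\overline{\Omega(\omega)}$. By the Riemann–Lebesgue lemma, it has the same positive definite limit at $\pm\infty$.

Its Fejér means in the variable $(1-s)/(1+s)$ are real-rational and converge uniformly. A slight multiple of one of them is a matrix $\Omega_1\in\mathcal{RL}_\infty$ with $\Omega\le\Omega_1\le(30/29.95)\,\Omega$. Factor $\Omega_1=\Lambda^*\Lambda$.

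Let $g\in\mathcal L_2[0,\infty)$ and $r=\Lambda^{-1}g$. Then $r$ vanishes for $t<0$, so $\psi=\Phi r$ has the form $e^{-Ft}\psi_0$ there. By (6) and Lemma 3.3,

$$
\|B^\top\psi\|^2_{(-\infty,0)}=|\psi_0|^2\le29.95\,\|g\|^2 .
$$

Nehari's theorem provides $\Xi\in\mathcal{RH}_\infty$ with $\|B^\top\Phi\Lambda^{-1}-\Xi\|_\infty^2\le29.95$. Set $H=\Xi\Lambda$. For arbitrary $\psi=\Phi r\in\mathcal L_2$,

$$
\|B^\top\psi-Hr\|^2\le29.95\,\|\Lambda r\|^2\le30\int_{h_0}^\infty\ell(h)^2V_\psi(h)^2\,dh .
$$

The definition of $\nu$ in (7) completes the proof. ∎

### C. The Feedback Law

Define

$$
\pi(x_0)=\xi[x_0,0](0)=\int_0^\infty e^{F\tau}C^\top z^\circ[x_0,0](\tau)\,d\tau .
$$

This map into $\mathbb R^n$ is computed from unforced responses, and it is locally Lipschitz by Lemma 3.2. Let $\Pi\hat x_0$ be the same integral for the exponentially decaying response of the loop (3) with $x_0=0$, $w=0$, $v=0$ and $\hat x(0)=\hat x_0$. The matrix $\Pi$ is determined by the linear loop.

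We complete (3) with

$$
\begin{aligned}
\dot\zeta&=A\zeta+Bv,&
z^\circ&=\operatorname{col}\big(y_1-y_2+C_0\zeta,\ \sqrt\eta K(\hat x-\zeta)\big),\\
\dot q&=-q+(F-I)p+C^\top z^\circ,\qquad&
p&=\pi(x)+\Pi\hat x-P\zeta,\\
v&=-D^\top z^\circ-B^\top p-H(p+q).
\end{aligned} \tag{14}
$$

Here $q(0)=-\pi(x_0)$, while $\zeta$ and the state of $H$ start at zero.

**Theorem 3.5.** Suppose that Assumptions 2.1 and 3.1 hold and that $\Sigma_2$ is differentially similar to $\Sigma_1$ with constants $(\gamma,\delta,\mu,\eta)$. Then $\Sigma_2$ is causally similar to $\Sigma_1$ with constants

$$
(c\gamma,\ c\delta,\ c\mu,\ \eta),\qquad c=1+30\nu\le1+30n,
$$

and with $b$ given by (9). The driving input is generated by (3) and (14). This is a finite-dimensional linear system that depends only on $G$ and $\eta$ and has inputs $y_1-y_2$ and $\pi(x)$.

*Proof.* Fix $x_0$ and suppress it from the notation. Let $w_t$ be $w$ truncated to $[0,t)$, with $w_t=0$ for $t\le0$.

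We first identify the signals in (14). Whatever $v$ is applied, (4) shows that the signal called $z^\circ$ in (14) is $z^\circ[w]$. If $w$ and $v$ were switched off at time $t\ge0$, the subsequent output would be $z^\circ[w_t](\tau)+Ce^{A(\tau-t)}\zeta(t)$. Since $P$ is the observability Gramian of $(C,A)$, time invariance and superposition in the linear loop give

$$
\pi(x(t))+\Pi\hat x(t)=\xi[w_t](t)+P\zeta(t).
$$

Hence

$$
p(t)=\xi[w_t](t). \tag{15}
$$

In particular, $z^\circ$ and $p$ do not depend on $v$. The closed loop therefore has a unique global solution, and it is causal in $w$. To prove the inequality on $[0,T]$, we may thus assume $w=w_T$.

Use (15) to define $p$ for $t<0$ as well, and put $\psi=\xi[w]-p$. This continuous function vanishes for $t\ge T$ and equals $e^{-Ft}\psi(0)$ for $t<0$. Hence $\psi\in\mathcal L_2$.

The signals $z^\circ[w]$ and $z^\circ[w_{t+h}]$ agree before $t+h$, so $\xi[w](t)-\xi[w_{t+h}](t)=e^{Fh}\psi(t+h)$. Consequently,

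$$
\psi_h(t)=\xi[w_{t+h}](t)-\xi[w_t](t).
$$

For $t\ge0$, inequality (10) gives

$$
|\psi_h(t)|^2\le\int_t^{t+h}|w(\tau)|_Q^2\,d\tau .
$$

For $t<0$, the same bound follows from (10) with $a=0$ and from $|e^{-Ft}|\le1$. Integration in $t$ yields

$$
V_\psi(h)^2\le\|w\|_Q^2\qquad\text{for all }h>0. \tag{16}
$$

Next, set $q=-p$ for $t<0$. Then the equation for $q$ in (14) holds on all of $\mathbb R$, and $r:=p+q$ vanishes for $t<0$. Using $\dot\xi=-F\xi-C^\top z^\circ$, we find that $r+\psi=\xi+q$ satisfies

$$
\frac d{dt}(r+\psi)=-(r+\psi)+(I-F)\psi .
$$

It equals $\psi$ for $t<0$, so it is the $\mathcal L_2$ solution of this equation. Therefore $r=-(s+1)^{-1}(sI+F)\psi=\Phi^{-1}\psi$.

It follows that $v\in\mathcal L_2[0,\infty)$ and that

$$
v+U^*z^\circ=B^\top\psi-H\Phi^{-1}\psi\qquad\text{on }[0,\infty).
$$

Combining (4), (8), (9), (13) and (16), we obtain

$$
\|z\|^2=\rho_0(z^\circ)^2+\|v+U^*z^\circ\|^2_{[0,\infty)}\le(1+30\nu)\|w\|_Q^2+b(x_0).
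$$

The function $b$ is continuous and $b(0)=0$, as required. ∎

Theorem 3.5 applies to the enhancement of a linearized or reduced linear model, one of the applications in [1]. It requires no contraction metric and no Hamilton–Jacobi equation, and the feedback never measures $w$. The nonlinear system enters the design only through $\pi$.

**Remark 3.6.** The feedback does not depend on $(\gamma,\delta,\mu)$. For fixed $\eta$, one design is therefore within the factor $c$ of every triple allowed by Definition 2. Also, $\nu$ can be much smaller than $n$. If $G$ consists of any number of identical decoupled blocks of order $n_0$, then $\nu\le n_0$.

## IV. Sharpness and Necessity of the Hypotheses

In the examples of this section, $w$ consists of a single disturbance $d$. The constants $\gamma,\delta$ play no role, and we list only $(\mu,\eta)$. Every example contains the nonminimum-phase channel

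$$
\varepsilon=\frac{\lambda}{s+\lambda}\,\phi-\frac{\lambda(\lambda-s)}{(s+\lambda)^2}\,u,\qquad\lambda>0. \tag{17}
$$

A clairvoyant $u$ leaves only one transient in $\varepsilon$. A causal $u$ pays for each new piece of information in $\phi$.

**Lemma 4.1.** Consider (17) with zero initial state.

(a) Let $\phi$ vanish before $a$ and be bounded or square integrable. Put $m(t)=\int_t^\infty e^{-\lambda(\tau-t)}\phi(\tau)\,d\tau$. Let $u=2\lambda m-\phi$ on $[a,\infty)$ and $u=0$ before $a$. Then

$$
\|\varepsilon\|^2=\lambda m(a)^2,\qquad\|\varepsilon\|_{\mathcal L_1}=2|m(a)|,\qquad
\|u\|_{[0,T]}^2\le\|\phi\|_{[0,T]}^2+2\lambda m(T)^2 .
$$

In particular, $\|u\|\le\|\phi\|$ when $\phi\in\mathcal L_2$.

(b) Let $\phi,u\in\mathcal L_2$ depend on finitely many independent uniform signs, among them $\sigma_0,\dots,\sigma_{N-1}$. Suppose that $\mathbb E[\sigma_i\phi]$ equals $M$ on $[a_i,a_i+1/\lambda)$ and is zero elsewhere. Suppose also that $u$ does not depend on $\sigma_i$ before time $a_i$. With $c_0=(1-e^{-1})^2/2>0.199$,

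$$
\int_{a_i}^\infty e^{-\lambda(t-a_i)}\,\mathbb E[\sigma_i\varepsilon(t)]\,dt=\frac{M(1-e^{-1})}{2\lambda},\qquad
\mathbb E\|\varepsilon\|^2\ge\frac{c_0M^2N}{\lambda}. \tag{18}
$$

*Proof.* (a) Shift time so that $a=0$. From $\dot m=\lambda m-\phi$, the Laplace transforms satisfy $(\lambda-s)\hat u=(s+\lambda)\hat\phi-2\lambda m(0)$. Hence $\varepsilon(t)=2\lambda^2m(0)\,te^{-\lambda t}$, which gives the two norms. The bound on $u$ follows from $u^2-\phi^2=2\lambda\frac d{dt}m^2$. If $\phi\in\mathcal L_2$, then $m(T)\to0$.

(b) The signals $\mathbb E[\sigma_i\phi]$, $\mathbb E[\sigma_iu]$ and $\mathbb E[\sigma_i\varepsilon]$ satisfy (17) and vanish before $a_i$. Evaluating their Laplace transforms at $s=\lambda$ removes the term in $u$ and gives the first identity. By Cauchy–Schwarz, $\|\mathbb E[\sigma_i\varepsilon]\|^2\ge c_0M^2/\lambda$. Bessel's inequality for the orthonormal variables $\sigma_i$ gives the second claim. ∎

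The next lemma supplies the requirement "for all $T$" in (2).

**Lemma 4.2.** Fix a linearization with $\Delta x_0=0$. Suppose that, for every $a\ge0$, each $\Delta d\in\mathcal L_2$ vanishing before $a$ admits a $\Delta u_d$ vanishing before $a$ with $\|\Delta z\|\le\Gamma\|\Delta d\|$. Then each locally square integrable $\Delta d$ admits a $\Delta u_d$ with

$$
\|\Delta z\|_{[0,T]}^2\le12\,\Gamma^2\|\Delta d\|_{[0,T]}^2\qquad\text{for all }T>0.
$$

*Proof.* For $i\in\mathbb Z$, let $t_i$ be the first time at which $\|\Delta d\|_{[0,t]}=2^i$, with $t_i=\infty$ if there is none. The part of $\Delta d$ on $[t_i,t_{i+1})$ has norm at most $\sqrt3\,2^i$. Apply the hypothesis to each part, with $a=t_i$, and add the driving inputs.

Only indices with $2^i\le\|\Delta d\|_{[0,T]}$ contribute on $[0,T]$. The sums therefore converge in $\mathcal L_2[0,T]$, and $\|\Delta z\|_{[0,T]}\le2\sqrt3\,\Gamma\|\Delta d\|_{[0,T]}$. ∎

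**Theorem 4.3.** For every $k\ge1$ there are a smooth, globally Lipschitz, incrementally exponentially stable system $\Sigma_1$ and a stable linear system $\Sigma_2$ of order $n=2k$ with the following properties. System $\Sigma_2$ is differentially similar to $\Sigma_1$ with $(\mu,\eta)=(100,1/k)$. Causal similarity with any constants $(\mu',\eta')$ requires $\mu'\ge n/12$.

*Proof.* Let $d$ take values in $\mathbb R^{2^k}$, with an orthonormal basis $\mathbf e_\sigma$ indexed by $\sigma\in\{-1,1\}^k$. Choose a smooth function $\chi$ that equals $1$ near $0$, vanishes on $[0.7,\infty)$, and satisfies $|\chi'|\le3/2$. Put

$$
\phi_j(d)=\sum_\sigma\sigma_j\,\chi(|d-\mathbf e_\sigma|),\qquad\lambda_j=4^{-j},\qquad j=1,\dots,k .
$$

The summands have disjoint supports. Hence $\phi_j(0)=0$, $\phi_j(\mathbf e_\sigma)=\sigma_j$ and $|\nabla\phi_j|\le3/2$. Define the systems by

$$
\dot y_{1,j}=\lambda_j\big(\phi_j(d)-y_{1,j}\big),\qquad
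y_{2,j}=\frac{\lambda_j(\lambda_j-s)}{(s+\lambda_j)^2}\,u_{d,j},
$$

with a minimal realization of $\Sigma_2$.

*Differential similarity.* Along any trajectory, the $j$th linearized channel is (17) with an input satisfying $|\Delta\phi_j|\le\frac32|\Delta d|$. Let $\Delta x_0=0$, let $\Delta d\in\mathcal L_2$ vanish before $a$, and use Lemma 4.1(a) in every channel.

The functions $\sqrt{2\lambda_j}\,e^{-\lambda_j(t-a)}$ on $[a,\infty)$ have unit norm and pairwise inner products at most $2^{1-|i-j|}$. Their Gram matrix thus has row sums, and hence norm, at most $5$. Therefore

$$
\|\Delta z\|^2\le\frac94\sum_j\lambda_j\Big(\int_a^\infty e^{-\lambda_j(t-a)}|\Delta d|\,dt\Big)^2+\frac1k\sum_j\|\Delta\phi_j\|^2
\le\Big(\frac{45}8+\frac94\Big)\|\Delta d\|^2\le8\|\Delta d\|^2 .
$$

Lemma 4.2 gives (2) with constant $96$ when $\Delta x_0=0$. A nonzero $\Delta x_0$ adds the free response of a fixed stable linear system. The inequality

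$$
(A_1+A_2)^2\le\tfrac{25}{24}A_1^2+25A_2^2\qquad(A_1,A_2\in\mathbb R) \tag{19}
$$

then gives $\mu=100$ with a quadratic $\Delta b$.

*Causal lower bound.* Let $x_0=0$ and $T=4^k$. For each $j$, divide $[0,T)$ into intervals of length $1/\lambda_j$. Attach independent uniform signs to all these intervals, and let $\sigma_j(t)$ be the sign of the interval of the $j$th partition that contains $t$.

Take $d(t)=\mathbf e_{\sigma(t)}$ on $[0,T)$ and $d=0$ afterwards. Then $\|d\|^2=T$ and $\phi_j(d(t))=\sigma_j(t)$ on $[0,T)$. A causal driving input satisfying (1) belongs to $\mathcal L_2$, because $\eta'>0$, and it cannot depend on a sign before the corresponding interval begins. Lemma 4.1(b), applied in each channel, gives

$$
\mu'T\ge\mathbb E\|y_1-y_2\|^2\ge c_0kT .
$$

Since $c_0>1/6$, the claim follows. ∎

Thus the worst-case loss in Theorem 3.5 is of order $n$, however cheap the driving input is made. We now show that a nonlinear driven system can make the loss infinite.

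**Theorem 4.4.** Let $\Sigma_1$ be $\dot x_1=-x_1$, $y_1=x_1$, and let $\Sigma_2$ be the real-analytic, globally Lipschitz system

$$
\begin{aligned}
\dot\varsigma&=-\varsigma+u_d,\\
\dot\varepsilon&=-\varepsilon-2\varsigma+d+u_d,\\
\dot\theta&=-\arctan\theta+\sqrt{1+\varepsilon^2}-1,\qquad y_2=\operatorname{arsinh}\theta .
\end{aligned}
$$

Then $\Sigma_2$ is both similar and differentially similar to $\Sigma_1$ with $(\mu,\eta)=(25,1)$. It is not causally similar to $\Sigma_1$ for any positive constants, even if $b(0)>0$ is allowed.

*Proof.* The first two equations realize (17) with $\lambda=1$ and $\phi=d$.

*Differential similarity.* Along any trajectory,

$$
\Delta\dot\theta=-\frac{\Delta\theta}{1+\theta^2}+\frac{\varepsilon}{\sqrt{1+\varepsilon^2}}\,\Delta\varepsilon,\qquad
\Delta y_2=\frac{\Delta\theta}{\sqrt{1+\theta^2}} .
$$

Hence $|\Delta\theta(t)|\le|\Delta\theta(0)|+\int_0^t|\Delta\varepsilon|$ and

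$$
\tfrac12\tfrac d{dt}\Delta\theta^2\le-\Delta y_2^2+|\Delta\theta||\Delta\varepsilon| .
$$

Integration yields

$$
\|\Delta y_2\|^2\le\tfrac12\big(|\Delta\theta(0)|+\|\Delta\varepsilon\|_{\mathcal L_1}\big)^2 . \tag{20}
$$

If $\Delta x_0=0$ and $\Delta d\in\mathcal L_2$ vanishes before $a$, Lemma 4.1(a) gives $\|\Delta\varepsilon\|_{\mathcal L_1}\le\sqrt2\|\Delta d\|$ and $\|\Delta u_d\|\le\|\Delta d\|$. Thus Lemma 4.2 applies with $\Gamma^2=2$. By (20), the free response has norm at most a fixed multiple of $|\Delta x_0|$. Inequality (19) now gives (2) with $\mu=25$ and $\Delta b=c_1|\Delta x_0|^2$ for some constant $c_1$.

*Similarity.* The input $\Delta u_d$ just constructed depends only on $\Delta d$, not on the trajectory. Given $d$, let $u_d$ be the input constructed for $\Delta d=d$. Integrating (2) along the segment $\alpha\mapsto(\alpha x_0,\alpha d,\alpha u_d)$ gives (1) with $b=c_1|x_0|^2$.

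*No causal driving input.* Suppose that a causal choice satisfies (1) with constants $(\mu',\eta')$. Let $x_0=0$. Take $d=40\sigma_i$ on $[i,i+1)$ for $0\le i<N$, with independent uniform signs, and $d=0$ afterwards. Then $u_d\in\mathcal L_2$, and the first identity in (18) gives

$$
\int_i^\infty e^{-(t-i)}\,\mathbb E|\varepsilon(t)|\,dt\ge20(1-e^{-1}).
$$

Sum over $i$, using $\sum_{0\le i\le\min\{t,N-1\}}e^{-(t-i)}\le\min\{1,e^{N-t}\}/(1-e^{-1})$. This gives

$$
\mathbb E\int_0^\infty e^{-\tau}\int_0^{N+\tau}|\varepsilon(t)|\,dt\,d\tau
=\mathbb E\int_0^\infty\min\{1,e^{N-t}\}\,|\varepsilon(t)|\,dt\ge40c_0N .
$$

Since $\dot\theta\ge|\varepsilon|-3$, we obtain

$$
\mathbb E\int_0^\infty e^{-\tau}\theta(N+\tau)\,d\tau\ge40c_0N-3(N+1)>N .
$$

So $\theta$ reaches $N$ for some choice of signs. Because $\dot\theta\ge-2$, it then stays above $N/2$ for a time $N/4$. For that choice, and since $y_1=0$,

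$$
\frac N4(\ln N)^2\le\|y_1-y_2\|^2\le1600\,\mu'N+b(0).
$$

This is impossible for large $N$. ∎

Theorem 4.4 shows that the feedback assumption in [1] is a real restriction. No condition that delivers a causal driving input, such as an LMI of contraction type, can be necessary for similarity or for differential similarity in general.

The example does not rely on our normalization of $b$. If $\Sigma_1$ is replaced by an unforced copy of $\Sigma_2$, integration from $(x_1(0),0,0)$ to $(x_2(0),d,u_d)$ gives $b=c_1|x_1(0)-x_2(0)|^2$, and the lower bound is unchanged.

Finally, Theorem 3.5 needs the differential form of the hypothesis.

**Proposition 4.5.** Let $\Sigma_2$ be a minimal realization of $y_2=(1-s)(s+1)^{-2}u_d$. For every $L\ge2$ there is a smooth, globally Lipschitz $\Sigma_1$ to which $\Sigma_2$ is similar with $(\mu,\eta)=(6/L,1/L)$, while causal similarity with any constants $(\mu',\eta')$ requires $\mu'\ge1/9$.

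*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $\Sigma_1$ by

$$
\dot\theta=\tanh^2d,\qquad\dot y_1=-y_1+\phi,\qquad\phi=\chi(\theta-L)\tanh d .
$$

Suppose first that all states other than $\theta$ start at zero. Let $a$ be the first time at which $\theta\ge L$. Use Lemma 4.1(a), or take $u_d=0$ if there is no such time. Then $z$ vanishes before $a$.

For $T>a$, we have $L\le|\theta(0)|+\|d\|^2_{[0,T]}$. Since $|\phi|\le\min\{1,|d|\}$ and $|m|\le1$,

$$
\|z\|_{[0,T]}^2\le1+\frac{\|d\|_{[0,T]}^2+2}{L}\le\frac{3\|d\|_{[0,T]}^2+2|\theta(0)|}{L}.
$$

General initial states add a stable free response. This doubles the bound and adds a quadratic term to $b$, which proves similarity.

For the lower bound, start at zero and hold $d=1$ until $\theta=L+1$. Then apply $N$ independent uniform signs on consecutive unit intervals, followed by $d=0$. Lemma 4.1(b), with $M=\tanh1$, gives $\mathbb E\|y_1-y_2\|^2\ge c_0N\tanh^21$. Letting $N\to\infty$ yields $\mu'\ge c_0\tanh^21>1/9$. ∎

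## V. Conclusion and Future Works

For forward complete $\mathcal C^1$ systems with an equilibrium at the origin, differential similarity can be realized by feedback whenever the driven system is linear. The worst-case loss in the similarity constants is proportional to the order of that system, and the feedback combines a linear filter with one static nonlinear map. No bound in terms of the order survives if the driven system is nonlinear or if only ordinary similarity is assumed.

Our feedback is dynamic and uses the states of both systems. The proof does not bound the order of the filter $H$, and the constant $30$ is not optimized. Finite escape times are not covered. It also remains to identify classes of nonlinear driven systems that admit a bound depending only on their dimension.
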